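# On the Age-Optimal Interleaving of Many Sources in an M/G/1 Queueing Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-come first-served (FCFS) server delivers the packets of each source in order, and it interleaves the sources by arrival time. We ask how much the age of information (AoI) can be reduced by changing only the interleaving. We consider $C$ Poisson sources of comparable rates, a common service time distribution with unit mean and finite fourth moment, and non-preemptive work-conserving policies that do not know service times in advance. As $C\to\infty$, we determine to leading order the minimum contribution of waiting to the rate-weighted average AoI, uniformly over loads $\rho<1$ bounded away from zero. One index policy attains it at all these loads. At a fixed load, the FCFS factor $\rho/(1-\rho)$ is replaced by $\ln(1/(1-\rho))$. With equal rates and an optimized load, the average AoI is $C+\Theta(C^{1/3})$, with an explicit constant, instead of $C+\Theta(C^{1/2})$. We also solve the same asymptotic problem when a new packet replaces the waiting packet of its source, which identifies the cost of delivering every packet.

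## I. Introduction

In a status update system, sensors send time-stamped measurements to a destination through a shared server. The age of information (AoI) of a sensor is the current time minus the time stamp of its newest delivered packet [1]. When the destination also keeps a complete log, or when updates are encoded incrementally, every packet of a sensor must be delivered in order. The standard model of such a system is the multi-source first-come first-served (FCFS) queue.

The main difficulty in analyzing this model is the dependence between the interarrival time $X$ of a packet and its waiting time $W$, which enters the average AoI through $\mathbb E[XW]$ [3]. A scheduler can exploit this dependence. By choosing which source to serve next, it can move waiting onto packets with small $X$, without losing a packet, reordering a source, or changing the overall average delay. In this paper, we ask how small $\mathbb E[XW]$ can be made in this way.

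### A. Related Works

The multi-source FCFS M/M/1 model was studied in [2], including the choice of load for many sources. The authors of [3] corrected the treatment of $\mathbb E[XW]$ in that model and proposed approximations for the M/G/1 case. The exact FCFS AoI for the M/G/1 case was derived in [4].

The work [5] proved the optimality of a maximum-age-first policy for synchronized arrivals and exponential service times. For in-order queues, the authors of [6] combined ages with interarrival times in a scheduler and analyzed it in heavy traffic under a different age metric. The work [7] developed randomized and Max-Weight policies in slotted time, with a factor-four guarantee for single-packet buffers. The maximum age difference rule was proposed in [8]. The authors of [9] analyzed probabilistic scheduling of two Poisson sources with single-packet buffers. To our knowledge, the minimum contribution of waiting to the AoI has not been determined for either model considered here.

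We use three existing ideas. Our index is the ratio index of Horn [10] and Sidney [11] for deterministic scheduling with precedence constraints; with single-packet buffers and equal rates, it is the rule of [8]. The logarithm in our results is an integrated form of the priority queue formula of [12]. Integrating over index levels, with a balance equation for the squared work at each level, follows the analysis of the Gittins policy in [13].

### B. Contributions

Under the assumptions of Section II, and as the number of sources grows, we derive the minimum contribution of waiting to the average AoI for 1) lossless in-order delivery and 2) per-source packet replacement. In both cases, we prove a lower bound for all policies and show that an index policy matches it to leading order, uniformly in the load. As consequences, we obtain a logarithmic law at fixed load, a cube-root law at the optimized load, and the range of loads in which lossless delivery has an asymptotically negligible cost.

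### C. Organization

Section II gives the model and the main results. Section III develops the steps common to both models. Sections IV and V treat the lossless and replacement models, respectively. Section VI compares the results with FCFS, and Section VII concludes.

## II. System Model and Summary of Results

Sources $c=1,\dots,C$ generate packets according to independent Poisson processes with rates $\lambda_c$. Service times are independent copies of $S>0$, where $\mathbb E[S]=1$ and $\mathbb E[S^4]<\infty$. Let
$$R=\mathbb E[S^2]/2,\qquad \rho=\sum_c\lambda_c,\qquad \varepsilon=1-\rho .$$
We fix the distribution of $S$ and constants $\rho_0\in(0,1)$ and $\kappa\ge1$, and assume
$$\rho_0\le\rho<1,\qquad \frac{\rho}{\kappa C}\le\lambda_c\le\frac{\kappa\rho}{C}.\tag{1}$$
The symbol $K$ denotes constants that depend only on these fixed data.

A *policy* chooses the source to be served at each service start. It is non-preemptive and never idles while a packet waits. It may use the entire past and randomization, but each service time is drawn after the choice. We consider two models.

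* **Lossless model.** Buffers are infinite, and the oldest waiting packet of the chosen source is served.
* **Replacement model.** Each source has one waiting place, and a new packet replaces the one waiting there.

We write $Q_c$ for the number of waiting packets of source $c$, $Q=\sum_cQ_c$, and $r$ for the residual service time, with $r=0$ when the server is idle.

### A. Average AoI

Let $\Delta_c(t)$ be the AoI of source $c$. The average AoI of a policy $\pi$ is
$$\Delta^\pi=\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\sum_c\frac{\lambda_c}{\rho}\,\mathbb E[\Delta_c(t)]\,\mathrm dt .$$
For equal rates, this is the ordinary average over the sources.

Let $X_{c,i}$ be the time between the generation of packets $i-1$ and $i$ of source $c$. We give packet $i$ the *weight* $\lambda_cX_{c,i}$, which is exponential with mean one. A packet that replaces another adds the weight of that packet to its own.

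**Definition 1** (Index policy). The index of a source with $Q_c\ge1$ is
$$I_c=\max_{1\le k\le Q_c}\frac{\text{total weight of its $k$ oldest waiting packets}}{k}.$$
The index policy serves a source with the largest index.

For equal rates, this policy needs only the time stamps. As the initial condition for every policy, we take the steady state of the index policy, with arrivals defined on the whole time axis.

For a general policy, the expectation of a process is taken at a time uniform on $(0,\tau)$, and we omit terms that vanish as $\tau\to\infty$. Lower bounds obtained in this way can be integrated over a parameter by Fatou's lemma. For the index policy, expectations are stationary.

Let $b_c$ be $\lambda_c$ times the time since the last arrival of source $c$. At any fixed time, the $b_c$ are independent unit exponentials. Moreover, $\lambda_c\Delta_c$ equals $b_c$ plus the weight of the source $c$ packets in the system.

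Weight enters service at rate $\rho$ and stays there for mean time one, so the mean weight in service is $\rho$. The boundary terms in this calculation are $o(\tau)$ because busy periods and interarrival times have finite third moments. Thus,
$$\Delta^\pi=\frac C\rho+1+\frac{\mathbb E[J]}{\rho},\tag{2}$$
where $J$ is the total waiting weight. We call the last term the *excess AoI*.

For a stationary lossless policy, $\mathbb E[J]=\sum_c\lambda_c^2\,\mathbb E[X_{c,i}W_{c,i}]$, where $W_{c,i}$ is the waiting time. All lossless policies have the same process $(Q,r)$ in distribution, and hence the same overall average delay.

### B. Summary of the Main Results

Define
$$m=\frac{\rho^2R}{(1-\rho)C},\qquad \Lambda=\min\Big\{\ln\frac1{1-\rho},\ \frac12\ln C\Big\}.$$
Here $m$ is the mean number of waiting packets per source in the lossless model. Let $f(q)=1+q-\sqrt{1+2q}$ and
$$g(m)=\int_0^\infty f(mz)e^{-z}\,\mathrm dz=m-\sqrt{\frac{\pi m}{2}}\;e^{1/(2m)}\operatorname{erfc}\Big(\frac1{\sqrt{2m}}\Big).$$
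The function $g$ is increasing, with $g(m)\sim m^2$ as $m\to0$ and $g(m)\sim m$ as $m\to\infty$.

**Theorem 1.** *In the lossless model, as $C\to\infty$ and uniformly over the rates satisfying (1),*
$$\inf_\pi\Delta^\pi=\frac C\rho+1+(1+o(1))\Big(R\Lambda+\frac C\rho\,g(m)\Big).$$
*The average AoI of the index policy satisfies the same formula.*

**Theorem 2.** *In the replacement model, as $C\to\infty$ and uniformly over the rates satisfying (1),*
$$\inf_\pi\Delta^\pi=\frac C\rho+1+(1+o(1))\,R\Lambda .$$
*The average AoI of the index policy satisfies the same formula.*

**Corollary 1.** *Let $C\to\infty$ under (1), and let $\Delta^*$ be the infimum in Theorem 1.*

1. *For fixed $\rho$, the minimum excess AoI tends to $R\ln\frac1{1-\rho}$ in both models. Under lossless FCFS, the excess AoI tends to $\frac{R\rho}{1-\rho}$.*
2. *The ratio of the minimum excess AoIs of the two models tends to one if and only if $(1-\rho)^2C\ln C\to\infty$.*
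3. *If $m\to m_0\in(0,\infty)$, then $\Delta^*/\Delta^{\rm FCFS}\to(1+g(m_0))/(1+m_0)$.*
4. *For equal rates,*
$$\inf_{0<\rho<1}\Delta^*=C+(3+o(1))\Big(\frac{R^2C}{4}\Big)^{1/3},\qquad \inf_{0<\rho<1}\Delta^{\rm FCFS}=C+2\sqrt{RC}+O(1).$$

The theorems are proved in Sections III–V and the corollary in Section VI.

## III. AoI under an Arbitrary Scheduling Policy

In this section, we write $J$ as an integral over index levels and evaluate the contribution of the high levels.

### A. Heavy and Light Packets

Consider first the lossless model. Let $\xi_c^{(j)}$ be the weight of the $j$th most recently generated packet of source $c$. For a level $x\ge0$, let
$$G_c^x(n)=nx-\sum_{j=1}^n\xi_c^{(j)},$$
and let $\ell_c^x$ be the largest maximizer of $G_c^x$ on $\{0,\dots,Q_c\}$. We call the $\ell_c^x$ newest waiting packets *light* and the other $h_c^x=Q_c-\ell_c^x$ *heavy*.

**Lemma 1.** *In the lossless model, the following hold.*

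* (a) *$h_c^x$ is nonincreasing in $x$, and $\int_y^\infty h_c^x\,\mathrm dx=\sum_{\ell_c^y<j\le Q_c}(\xi_c^{(j)}-y)$.*
* (b) *If $Q_c\ge1$, then $h_c^x>0$ if and only if $I_c>x$.*
* (c) *Starting a heavy packet lowers $h_c^x$ by one. Starting a light packet changes $h_c^x$ from zero to at most the new value of $Q_c$.*
* (d) *An arrival of source $c$ raises $h_c^x$ by $a_c^x=(1+\ell_c^x)\mathbf 1\{b_c>x+G_c^x(\ell_c^x)\}$, evaluated just before the arrival.*

*Proof:* See Appendix A.

In the replacement model, let $w_c$ be the waiting weight of source $c$, and call its packet heavy if $w_c>x$. Then $h_c^x=\mathbf 1\{w_c>x\}$, and an arrival raises $h_c^x$ by $a_c^x=\mathbf 1\{w_c\le x<w_c+b_c\}$.

In both models, with $H_x=\sum_ch_c^x$, we have
$$J=\int_0^\infty H_x\,\mathrm dx,\qquad \big|a_c^x-\mathbf 1\{b_c>x\}\big|\le Q_c .\tag{3}$$
At every level $x$ simultaneously, the index policy starts a light packet only when $H_x=0$.

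### B. A Balance Equation

Let $\bar m=m$ in the lossless model and $\bar m=\min\{m,C^{-1/2}\}$ in the replacement model. Let $\alpha$ be the rate of service starts, so that $\mathbb E[r]=\alpha R$.

**Lemma 2.** *Under every policy, $\|Q+r\|_3\le K\bar mC$ and $0\le\rho-\alpha\le K\bar m$. In the lossless model, $\mathbb E[Q]=mC$, and $\mathbb E[f(Q/C)]\sim g(m)$ if $\varepsilon\to0$ with $m$ bounded.*

*Proof:* See Appendix B.

**Lemma 3.** *Let $Z_x=H_x+r$ and $A_x=\sum_c\lambda_ca_c^x$. Under every policy,*
$$\mathbb E[Z_x(1-A_x)]=\alpha R+D_x,\qquad D_x\ge0.\tag{4}$$
*Under the index policy, $D_x\le D$, where $D=\frac{2\kappa}{C}\,\mathbb E[\sum_cQ_c^2]$ in the lossless model and $D=0$ in the replacement model.*

*Proof:* We set the long-run rate of change of $Z_x^2-H_x$ to zero. An arrival to an empty system is treated as an arrival followed by a start. The contributions are as follows.

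* Between events, the derivative is $-2Z_x$.
* An arrival of source $c$ contributes $2Z_xa_c^x+a_c^x(a_c^x-1)$.
* A heavy start changes $Z_x$ by $S-1$ and $H_x$ by $-1$. Its mean contribution is $\operatorname{Var}[S]+1=2R$.
* A light start that changes $H_x$ from $H$ to $H+j$ has mean contribution $2R+2H(j+1)+j(j+1)$.

This gives (4), where $D_x$ is the sum of $\frac12\sum_c\lambda_c\mathbb E[a_c^x(a_c^x-1)]$ and the rate at which $H(j+1)+j(j+1)/2$ accumulates over light starts. Both terms are nonnegative.

Under the index policy, $H=0$ at light starts. In the replacement model, we also have $j=0$ and $a_c^x\le1$, so $D_x=0$.

In the lossless model, $a_c^x\le1+Q_c$, and a start that leaves $Q_c=k$ has $j\le k$. Such starts occur at the same rate as arrivals that find $Q_c=k$, namely $\lambda_c\Pr[Q_c=k]$. Each of the two terms is therefore at most $\sum_c\lambda_c\mathbb E[Q_c^2]$. ∎

### C. The High Levels

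Define
$$u=\bar m\sqrt C,\qquad \omega=(\ln C)^{1/8},\qquad x_0=\frac{\omega(1+u)}{\sqrt C}.$$
Note that $\bar m/x_0\le1/\omega$ and that $\Lambda$ is bounded away from zero.

**Lemma 4.** *Let $C\to\infty$ with $\bar m\le C^{-1/10}$. In both models, uniformly over policies,*
$$\int_{x_0}^\infty\mathbb E[H_x]\,\mathrm dx\ \ge\ \rho R\Lambda-o(\Lambda+u^2).$$
*Under the index policy, the integral equals $\rho R\Lambda+o(\Lambda+u^2)$.*

*Proof:* See Appendix C.

**Remark 1.** If $A_x$ were the constant $\rho e^{-x}$, with $\alpha=\rho$ and $D_x=0$, then (4) would be the priority queue formula of [12]. Lemma 4 justifies this approximation above $x_0$. At lower levels, a postponed packet can remain until its source generates another one, so a different argument is needed.

## IV. Minimum Average AoI in the Lossless Model

For $0\le x<1$, let $n_c^x$ be the largest maximizer of $G_c^x(n)$ over all $n\ge0$, and let $N_x=\sum_cn_c^x$. These quantities depend only on the arrivals and are nondecreasing in $x$. By definition,
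$$\ell_c^x\le n_c^x,\quad\text{with equality if }Q_c\ge n_c^x.\tag{5}$$
As in Lemma 1(d), an arrival of source $c$ either raises $n_c^x$ by one or resets it to zero.

**Lemma 5.** *For $0\le x<1$,*
$$\mathbb E[G_c^x(n_c^x)]=\frac{x^2}{2(1-x)},\qquad \mathbb E[n_c^x]=\nu(x):=\frac{(1-x)^{-2}-1}{2},\qquad \Pr[n_c^x\ge k]\le(xe^{1-x})^k.$$
*For $y>1$, the variable $M_c(y)=\sup_{n\ge0}\{-G_c^y(n)\}$ has an exponentially bounded tail.*

*Proof:* See Appendix D.

Direct integration gives $\int_0^1(q-\nu(x))^+\mathrm dx=f(q)$. Put $F(x)=\mathbb E[(Q-C\nu(x))^+]$. By Lemma 2 and $\nu(x)\ge x$,
$$\int_0^1F(x)\,\mathrm dx=C\,\mathbb E[f(Q/C)],\qquad F(x)\le\frac{KCm^3}{\nu(x)^2},\qquad \int_y^1F(x)\,\mathrm dx\le KCm^3\,\frac{1-y}{y}.\tag{6}$$

By (5), every policy has $H_x\ge(Q-N_x)^+$. Since $N_x$ is a sum of $C$ independent copies of $n_c^x$,
$$\mathbb E[H_x]\ge F(x)-K_y\sqrt C,\qquad x\le y<1,\tag{7}$$
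where $K_y$ may also depend on $y$. Next, we show that the index policy nearly attains (7).

### A. The Low Levels under the Index Policy

Fix $y<1$ and $T\ge1$, and observe the stationary system at time $0$. Define
$$V=Q(0)-\min_{-T\le t\le0}Q(t),\qquad \Phi=\max_v\sup_{-T\le t\le0}|N_v(t)-C\nu(v)|,$$
where $v$ ranges over the levels in $[0,y]$ for which $C\nu(v)$ is an integer. Also define
$$n^*=\max_cn_c^y(0),\qquad \Gamma=\sum_cn_c^y(0)\,\mathbf 1\{n_c^y(t)>0\text{ for all }t\in[-T,0]\}.$$

**Lemma 6.** *Under the index policy, for all $x\le y$,*
$$H_x(0)\le(Q(0)-C\nu(x))^++\mathcal E,\qquad \mathcal E=\Gamma+(1+n^*)(1+\Phi+V).$$

*Proof:* Choose $v\le x$ with $C\nu(v)=\min\{Q(0),\lfloor C\nu(x)\rfloor\}$. The argument is pathwise, so $v$ may be random. Since $H_x\le H_v$, we may assume $H_v(0)>0$.

Call source $c$ *deficient* if $Q_c<n_c^v$. By (5), at time $0$,
$$H_v\le Q-N_v+\sum_{c\text{ deficient}}n_c^v\le(Q-C\nu(x))^++1+\Phi+\sum_{c\text{ deficient}}n_c^v.\tag{8}$$

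An arrival cannot make a source deficient, because it raises $Q_c$ by one and $n_c^v$ by at most one. Neither can the start of a packet that is heavy at level $v$: a non-deficient source with such a packet has $Q_c>\ell_c^v=n_c^v$.

Let $\sigma\le0$ be the last time at which $H_v$ left zero. All starts in $(\sigma,0]$ are heavy. Hence, a source that is deficient at time $0$ was deficient throughout $[\sigma,0]$.

If $\sigma\le-T$, each such source has $n_c^y\ge n_c^v>0$ throughout $[-T,0]$. The last sum in (8) is then at most $\Gamma$.

If $\sigma>-T$, note that $Q_c=\ell_c^v\le n_c^v$ for all $c$ just before $\sigma$. The event at $\sigma$ affects one source, so the number of deficient sources at time $0$ is at most
$$1+N_v(\sigma-)-Q(\sigma-)\le1+C\nu(v)+\Phi-Q(0)+V\le1+\Phi+V.$$
Each contributes at most $n^*$ to (8). ∎

**Lemma 7.** *For large $C$, the following hold.*

* (a) *If $m\le C^{-1/10}$, $y=x_0$, and $T=\omega^2C$, then $\mathbb E[\mathcal E]\le K\omega\sqrt C+KCx_0\big(e^{-\rho_0\omega^2/\kappa}+x_0\big)$.*
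* (b) *If $y<1$ is fixed and $T=C^{1.06}$, then $\mathbb E[\mathcal E]\le K_yC^{0.54}$.*

*Proof:* See Appendix E.

### B. Proof of Theorem 1

By (2), we must show that $\mathbb E[J]\ge(1-o(1))(\rho R\Lambda+Cg(m))$ for all policies, with asymptotic equality for the index policy. Uniformity follows if this holds along every sequence of rates satisfying (1). Passing to subsequences leaves three cases.

*1) The case $m\le C^{-1/10}$:* Here $Cg(m)\sim u^2$. By (3) and Lemma 4, only the levels in $[0,x_0]$ remain.

If $\varepsilon\ge C^{-1/3}$, then $u\le KC^{-1/6}$. Both $Cg(m)$ and
$$\int_0^{x_0}\mathbb E[H_x]\,\mathrm dx\le x_0\,\mathbb E[Q]=\omega u(1+u)$$
tend to zero, and the claim follows.

If $\varepsilon<C^{-1/3}$, then $\Lambda\ge\frac13\ln C$. By (6) and Lemma 2,
$$\int_0^{x_0}F(x)\,\mathrm dx=C\,\mathbb E[f(Q/C)]+O(u^2/\omega)=Cg(m)+o(u^2).$$
Integrate (7) and Lemma 6 over $[0,x_0]$. By Lemma 7(a), the error in either bound is at most
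$$K\omega^2(1+u)+K\omega^2(1+u)^2\big(e^{-\rho_0\omega^2/\kappa}+x_0\big)=o(\ln C+u^2).$$
Here we used $\omega^2u\le\omega^6+u^2/\omega^2$ and $x_0\le2\omega C^{-1/10}$. The claim follows.

*2) The case $m>C^{-1/10}$ with $m$ bounded:* Here $\varepsilon\to0$, and $Cg(m)$ has the order of $Cm^2\ge C^{0.8}$, so $\Lambda$ is negligible. Fix $y\in[1/2,1)$. By (6), (7), and Lemma 2, every policy satisfies
$$\int_0^y\mathbb E[H_x]\,\mathrm dx\ge\big(1-O(1-y)-o(1)\big)\,Cg(m).$$
For the index policy, Lemmas 6 and 7(b) bound this integral above by $(1+o(1))Cg(m)$.

It remains to bound the levels above $y$ under the index policy. Since $m^3\ge C^{-0.3}$, the same lemmas and (6) give, for large $C$,
$$\beta:=\mathbb E[H_y]/C\le Km^3(1-y)^4.$$
The waiting weight of source $c$ is at most $2Q_c+M_c(2)$. Thus, by Lemma 1(a) and (5),
$$\int_y^\infty h_c^x\,\mathrm dx\le2h_c^y+\mathbf 1\{h_c^y>0\}\big(2n_c^y+M_c(2)\big).$$
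Since $ye^{1-y}\le e^{-(1-y)^2/2}$, Lemma 5 gives $\|2n_c^y+M_c(2)\|_4\le K(1-y)^{-2}$. Also, $\sum_c\Pr[h_c^y>0]\le C\beta$. Hölder's inequality yields
$$\int_y^\infty\mathbb E[H_x]\,\mathrm dx\le2C\beta+\frac{KC\beta^{3/4}}{(1-y)^{2}}\le KC\,(m^3+m^{9/4})(1-y)=O(1-y)\,Cg(m).$$
Letting $C\to\infty$ and then $y\to1$ proves the claim.

*3) The case $m\to\infty$:* For fixed $x<1<y$, every policy satisfies
$$xQ-\sum_cG_c^x(n_c^x)\le J\le yQ+\sum_cM_c(y).$$
Both sums have mean $O(C)$ by Lemma 5. Letting $x,y\to1$ after $C\to\infty$ gives $\mathbb E[J]\sim Cm\sim\rho R\Lambda+Cg(m)$. ∎

## V. Minimum Average AoI in the Replacement Model

We now prove Theorem 2. In this model, $\bar m\le C^{-1/2}$ and $u\le1$. Hence, Lemma 4 applies at every load, with error $o(\Lambda)$. By Lemma 2,
$$\int_0^{x_0}\mathbb E[H_x]\,\mathrm dx\le x_0\,\mathbb E[Q]\le K\omega u.$$
If $\varepsilon\ge C^{-1/3}$, this is $o(1)$, because $u\le KC^{-1/6}$. Otherwise, it is $o(\Lambda)$, because $\Lambda\ge\frac13\ln C$. Theorem 2 follows from (2) and (3). ∎

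## VI. Comparison with the FCFS Policy

In this section, we prove Corollary 1 and evaluate the gain over FCFS. Let $L_S$ be the Laplace transform of $S$, and let $\gamma_c>0$ solve $\gamma-(\rho-\lambda_c)(1-L_S(\gamma))=\lambda_c$. By [4, Corollary 1], the average FCFS AoI of source $c$ is
$$\frac1{\lambda_c}+\frac{\rho R}{\varepsilon}+\theta_c,\qquad \theta_c=\frac{\varepsilon}{\lambda_c}\Big(\frac1{L_S(\gamma_c)}-1\Big).$$
The inequality $1-L_S(\gamma)\le\gamma$ gives $\gamma_c\le\lambda_c/(\varepsilon+\lambda_c)$, and then $0\le\theta_c\le1$. Therefore,
$$0\le\Delta^{\rm FCFS}-\frac C\rho-\frac{\rho R}{1-\rho}\le1.\tag{9}$$

For fixed $\rho$, we have $\gamma_c\sim\lambda_c/\varepsilon$, so $\theta_c\to1$. Also, $Cg(m)\to0$. This proves part 1.

The ratio in part 2 tends to one exactly when $Cg(m)=o(\Lambda)$. This condition forces $m\to0$, in which case $Cg(m)$ has the order of $1/(\varepsilon^2C)$. Considering $\varepsilon\ge C^{-1/3}$ and $\varepsilon<C^{-1/3}$ separately shows that the condition is equivalent to $\varepsilon^2C\ln C\to\infty$.

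In part 3, $\rho\to1$, so (9) gives $\Delta^{\rm FCFS}\sim C(1+m_0)$. Theorem 1 gives $\Delta^*\sim C(1+g(m_0))$.

For part 4, loads below $1/2$ are excluded by (2). Write $\varepsilon=sC^{-2/3}$. Uniformly for $s$ in compact subsets of $(0,\infty)$, Theorem 1 gives
$$C^{-1/3}(\Delta^*-C)\to s+R^2/s^2 .$$
It also shows that the left side diverges if $s\to0$ or $s\to\infty$. The minimum is $3(R^2/4)^{1/3}$, attained at $s=(2R^2)^{1/3}$. For FCFS, use (9) and $\min_\rho\{C/\rho+\rho R/(1-\rho)\}=C+2\sqrt{RC}$. ∎

Table I evaluates the limit in part 3. With two waiting packets per source on average, the index policy reduces the total average AoI by about 36% in the limit, at the same overall average delay as FCFS.

**Table I.** Limiting average AoI as $C\to\infty$ with $m\to m_0$.

| $m_0$ | 0.5 | 1 | 2 | 8 |
|---|---|---|---|---|
| $\Delta^{\rm FCFS}/C$ | 1.5 | 2 | 3 | 9 |
| $\Delta^*/C$ | 1.121 | 1.344 | 1.909 | 6.269 |
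| Reduction | 25% | 33% | 36% | 30% |

## VII. Conclusions

For many Poisson sources of comparable rates sharing a non-preemptive work-conserving server, we determined the minimum excess AoI to leading order. With packet replacement, it is $R\Lambda$. Delivering every packet in order adds $Cg(m)/\rho$, which is negligible when $1-\rho\gg(C\ln C)^{-1/2}$. The index policy attains both values. The results are asymptotic in $C$, and we do not claim that this policy is exactly optimal for a fixed number of sources.

## Appendix: Proofs of Lemmas 1, 2, 4, 5, and 7

### A. Proof of Lemma 1

The function $x\mapsto\max_{n\le Q_c}G_c^x(n)-G_c^x(Q_c)$ is convex and piecewise linear. It has right derivative $-h_c^x$ and vanishes for large $x$. This gives (a).

We have $h_c^x=0$ exactly when $G_c^x(Q_c)\ge G_c^x(Q_c-k)$ for all $k\le Q_c$. This says that the $k$ oldest waiting weights sum to at most $kx$, which gives (b).

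A start removes the point $Q_c$ from the range of maximization. This leaves $\ell_c^x$ unchanged if $\ell_c^x<Q_c$. The oldest waiting packet is light only if $h_c^x=0$, and $h_c^x\le Q_c$ always holds. This gives (c).

After an arrival, the new function takes the value $0$ at $0$ and $x-b_c+G_c^x(n)$ at $n+1$. Its largest maximizer is $\ell_c^x+1$ if $b_c\le x+G_c^x(\ell_c^x)$, and $0$ otherwise. This gives (d). ∎

### B. Proof of Lemma 2

*Lossless model.* Here $\alpha=\rho$ and $\mathbb E[r^3]=\rho\,\mathbb E[S^4]/4$. We use three classical facts about the stationary FCFS waiting time $W$ [14], [15]:

* $Q$ is distributed as a Poisson variable with random mean $\rho W$.
* $\mathbb E[W^k]=\frac\rho\varepsilon\sum_{i=1}^k\binom ki\frac{\mathbb E[S^{i+1}]}{i+1}\mathbb E[W^{k-i}]$.
* As $\varepsilon\to0$, $\varepsilon W/R$ converges in distribution to a unit exponential.

They give $\mathbb E[Q]=mC$ and $\|Q+r\|_3\le K/\varepsilon\le KmC$. They also show that $Q/(mC)$ converges in distribution to a unit exponential, with uniformly integrable square.

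We have $f(mz)/m^2\le z^2/2$. Along any subsequence on which $m$ converges, possibly to zero, $f(mz)/m^2$ converges locally uniformly to a function that is positive for $z>0$. Hence, $\mathbb E[f(Q/C)]\sim g(m)$.

*Replacement model.* Let $q_k\le C$ be the number of waiting packets just after the $k$th start. Let $P_k$ count the arrivals during that service from sources whose buffers were empty at its beginning. Then $q_{k+1}\le(q_k+P_k-1)^+$.

Given the past, $P_k$ has mean at most $\rho-\rho q_k/(\kappa C)$ and a bounded fourth moment. Thus,
$$\mathbb E[q_{k+1}^4-q_k^4\mid\text{past}]\le-4q_k^3\Big(\varepsilon+\frac{\rho q_k}{\kappa C}\Big)+K(1+q_k^2).$$
Sum over the starts in $(0,\tau)$, and write $s_p=\tau^{-1}\mathbb E[\sum_kq_k^p]$. For large $\tau$, we obtain $s_0\le1$ and $\varepsilon s_3+s_4/C\le K(1+s_2)$. Hölder's inequality gives $s_3\le K\min\{\varepsilon^{-3},C^{3/2}\}$.

During the $k$th service, of length $S_k$, we have $Q+r\le q_k+P_k+S_k$. Moreover,
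$$\mathbb E[S_k(q_k+P_k+S_k)^3\mid\text{past}]\le K(1+q_k^3).$$
This proves the moment bound. Finally, $\rho-\alpha=\sum_c\lambda_c\mathbb E[Q_c]\le K\bar m$. ∎

### C. Proof of Lemma 4

Let $x_1=6\ln C$, and for $x\ge x_0$ define
$$d_x=1-\rho e^{-x},\qquad z_x=d_x\,\mathbb E[Z_x],\qquad \eta_x=\bar m+\bar mu^2/d_x .$$
Note that $d_x\ge\min\{x,1\}/2$.

*1) The error in the balance equation:* Let $U_x=\sum_c\lambda_c(\mathbf 1\{b_c>x\}-e^{-x})$. By (3),
$$|A_x-\rho e^{-x}|\le Y_x:=|U_x|+\kappa Q/C.$$
The summands of $U_x$ are independent, centered, and bounded by $\kappa/C$. Their total variance is at most $\kappa d_x/C$. Since $d_x\ge1/C$ for large $C$, expanding the fourth power gives $\|U_x\|_4^2\le Kd_x/C$.

Lemma 2 now gives $\mathbb E[(Q+r)Y_x^2]\le Kd_x\eta_x$. Because $Z_x\le Q+r$, the Cauchy–Schwarz inequality yields
$$\mathbb E[Z_xY_x]\le K\sqrt{z_x\eta_x}.\tag{10}$$
By (4), $|z_x-\alpha R-D_x|\le K\sqrt{z_x\eta_x}$. Consequently,
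$$\begin{aligned}z_x&\ge\rho R-K(\sqrt{\eta_x}+\eta_x)&&\text{for every policy},\\ z_x&\le\rho R+K(\sqrt{\eta_x}+\eta_x+D)&&\text{for the index policy}.\end{aligned}\tag{11}$$

*2) A bound on $D$:* Only the lossless model needs attention. We use (5) and Lemma 5, which do not depend on the present lemma. They give $Q_c\le\max_{c'}n_{c'}^{x}+H_{x}$ and $\|\max_cn_c^{x}\|_2\le K\ln C$ at the level $x=1/2$.

Write $\eta=\eta_{1/2}\le Km(1+u^2)$. By (10) and (11),
$$D\le Km\ln C+2\,\mathbb E[Z_{1/2}Y_{1/2}]\le Km\ln C+K\sqrt{\eta(1+\eta+D)}.$$
Since $D$ is finite, it follows that
$$D\le K(m\ln C+\sqrt\eta+\eta)\le K\sqrt m\,(1+u^2).$$

*3) Integration over $[x_0,x_1]$:* Using $\bar m/x_0\le1/\omega$, we obtain
$$\int_{x_0}^{x_1}\frac{\sqrt{\eta_x}+\eta_x+D}{d_x}\,\mathrm dx\le K\Big(\sqrt{\bar m}\,(1+u^2)\ln C+\frac u{\sqrt\omega}+\frac{u^2}\omega\Big)=o(1+u^2).$$
We have $\mathbb E[H_x]=z_x/d_x-\alpha R$ and $(\rho-\alpha)x_1\to0$. Thus, up to an error $o(1+u^2)$, both bounds in (11) give the value
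$$\rho R\int_{x_0}^{x_1}\Big(\frac1{d_x}-1\Big)\mathrm dx=\rho R\ln\frac1{d_{x_0}}+o(1).$$

If $\varepsilon\ge C^{-1/3}$, then $x_0=o(\varepsilon)$, so $\ln(1/d_{x_0})=\Lambda+o(1)$. Otherwise, $\Lambda\ge\frac13\ln C$ and $\frac12\le d_{x_0}e^{\Lambda}\le1+\omega(1+u)$. In both cases, $\ln(1/d_{x_0})=\Lambda+o(\Lambda+u^2)$. This proves the lower bound.

*4) The levels above $x_1$ under the index policy:* In the lossless model, use Lemma 1(a), the bound $\mathbf 1\{j\le Q\}\le(Q/j)^{3/2}$, and the Cauchy–Schwarz inequality:
$$\int_{x_1}^\infty\mathbb E[H_x]\,\mathrm dx\le\sum_c\sum_{j\ge1}j^{-3/2}\,\mathbb E\big[Q^{3/2}(\xi_c^{(j)}-x_1)^+\big]\le KC^{5/2}e^{-x_1/2}=o(1).$$

In the replacement model, (4) reads $\mathbb E[H_x]=\mathbb E[Z_xA_x]$. Also, $Z_x\le Z_{x_1}$ for $x\ge x_1$, and
$$\int_{x_1}^\infty a_c^x\,\mathrm dx\le x_1Q_c+b_c\mathbf 1\{b_c>x_1\}.$$
Since $\eta_{x_1}\le KC^{-1/2}$, (10) and (11) give
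$$\int_{x_1}^\infty\mathbb E[H_x]\,\mathrm dx\le x_1\mathbb E[Z_{x_1}Y_{x_1}]+\|Q+r\|_2\,\|b_1\mathbf 1\{b_1>x_1\}\|_2=o(1).\qquad∎$$

### D. Proof of Lemma 5

At a fixed time, the $\xi_c^{(j)}$ are independent unit exponentials. Hence, $\max_nG_c^x(n)$ is the stationary waiting time of an M/D/1 queue with arrival rate one and service time $x$. Its mean is $x^2/(2(1-x))$ by the Pollaczek–Khinchine formula [14].

This maximum is convex in $x$, with right derivative $n_c^x$. Differentiating the mean gives $\nu(x)$.

For $0<x<1$ and $s=1/x-1$, we have $\mathbb E[e^{s(x-\xi_c^{(1)})}]=xe^{1-x}<1$. Thus, $e^{sG_c^x(n)}$ is a supermartingale with mean $(xe^{1-x})^n$. If $n_c^x\ge k$, it is at least one for some $n\ge k$, so the maximal inequality gives the tail bound. The case $x=0$ is trivial.

For $y>1$ and small $s>0$, the process $e^{-sG_c^y(n)}$ is a supermartingale. Hence, $\Pr[M_c(y)>t]\le e^{-st}$. ∎

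### E. Proof of Lemma 7

We bound the four quantities in $\mathcal E$.

*1) The term $V$:* Let $S_1,S_2,\dots$ be the lengths of the services started after $-T$. Let $k^*$ be the first $k$ with $S_1+\dots+S_k>T$, and put $B=\max_{k\le k^*}|S_1+\dots+S_k-k|$. Since $\mathbb E[k^*]\le KT$, Doob's inequality and Wald's identity give $\|B\|_2\le K\sqrt T$.

If $V>0$, the minimum in its definition is attained at some $t$ in the current busy period. At least $|t|-r(-T)-1-2B$ services start in $(t,0]$. The number of arrivals in $(t,0]$ is at most $|t|$ plus the maximal deviation of the Poisson count from its mean. By Doob's inequality, this deviation has $L^2$ norm at most $2\sqrt T$. Hence, $\|V\|_2\le K\sqrt T$.

*2) The term $\Phi$:* For independent centered variables $\zeta_c$ and $p\ge2$, Rosenthal's inequality [16] bounds $\mathbb E|\sum_c\zeta_c|^p$ by a constant depending on $p$ times $(\sum_c\mathbb E\zeta_c^2)^{p/2}+\sum_c\mathbb E|\zeta_c|^p$.

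Lemma 5 gives $\mathbb E[(n_c^v)^{100}]\le K_y\,y$ for $v\le y$, with $K_y$ bounded for $y\le1/2$. Therefore,
$$\|N_v-C\nu(v)\|_{100}\le K_y\big(1+\sqrt{Cy}\big).$$
The values of $N_v$ on $[-T,0]$ are its value at $0$ and its values just before arrivals. Since Poisson arrivals see time averages,
$$\mathbb E[\Phi^{100}]\le(1+\rho T)\sum_v\mathbb E|N_v-C\nu(v)|^{100}.$$
There are at most $K_yC$ levels, and $T\le C^2$. Hence, $\|\Phi\|_2\le K_yC^{0.03}(1+\sqrt{Cy})$. This is at most $K\sqrt C$ in (a), where $y\le2\omega C^{-1/10}$, and at most $K_yC^{0.53}$ in (b).

*3) The term $n^*$:* We have $\Pr[n^*\ge k]\le C(ye^{1-y})^k$. Thus, $\|n^*\|_2\le K$ in (a) and $\|n^*\|_2\le K_y\ln C$ in (b).

*4) The term $\Gamma$:* Let $P_c$ be the number of source $c$ arrivals in $(-T,0]$. It is Poisson with mean $\lambda_cT$ and independent of $n_c^y(-T)$. A source that contributes to $\Gamma$ has had no reset, so
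$$n_c^y(0)=n_c^y(-T)+P_c\ge1+P_c .$$

In (a), its contribution is at most $\mathbf 1\{n_c^y(-T)\ge1,\,P_c=0\}+2(n_c^y(0)-1)^+$. Lemma 5 gives $\mathbb E[\Gamma]\le KCx_0(e^{-\rho_0\omega^2/\kappa}+x_0)$.

In (b), a contribution requires $P_c\le\lambda_cT/2$ or $n_c^y(0)>\lambda_cT/2$. Both events have probability exponentially small in $C^{0.06}$, so $\mathbb E[\Gamma]\to0$ by the Cauchy–Schwarz inequality.

Applying the Cauchy–Schwarz inequality to $(1+n^*)(1+\Phi+V)$ completes the proof. ∎
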